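\documentclass[10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1.}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stability of Diverse Cluster Ensembles and a Matrix Form of Talagrand's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus clustering favors diverse ensembles, whereas cluster validation favors results that survive small perturbations. Jain asked when these two goals collide. We answer this question for ensembles with independent errors. The mean partition is stable if and only if it is reproducible on a fresh ensemble or matches the cluster labels better than chance. Otherwise, redrawing any fixed fraction of the assignments gives an asymptotically unrelated mean. For $n$ noisy copies of a balanced partition of $m\gg n$ points, the transition occurs at signal strength of order $(nm)^{-1/4}$. The proof rests on a new inequality for arbitrary functions of a Gaussian or random sign matrix. It extends the variance and noise sensitivity bounds of Talagrand and of Benjamini, Kalai and Schramm from coordinate influences to a basis-free matrix influence. The inequality has the optimal logarithmic gain and applies to dense low-rank gradients, for which coordinate influences give no gain.
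\end{abstract}

\tableofcontents

\section{Introduction}

A clustering is trusted more if it survives small changes of its input. This principle, called cluster stability, is widely used for validation and model selection \cite{Luxburg}. Consensus clustering follows different advice. It produces many partitions of one dataset, preferably diverse ones \cite{Fern}, and averages them to a mean partition \cite{DWH,Jain18}.

Jain \cite{Jain16} showed that the mean is unique if all partitions lie in a small ball. Diverse ensembles violate this condition, and he closed by asking when stability and diversity collide. His later jury theorem \cite{JainJury} keeps the small ball. Guarantees for noisy ensembles \cite{Topchy,Zhou} describe regimes in which consensus succeeds, and the classical theory of stability fixes the distribution and lets the sample grow \cite{BenDavid}. These results leave open what the mean does when ensemble and dataset are both large and every member is close to a random guess.

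The mean could lock onto an accident of the sample that survives small perturbations, as a majority vote of fair coins does. Stability would then be misleading, and such spurious stability has been reported for other consensus methods \cite{Senb}. We show that this does not happen for the mean partition when errors are independent.

The usual tools for such a statement are the inequalities of Talagrand \cite{Talagrand} and of Benjamini, Kalai and Schramm \cite{BKS}. They need each input variable to matter only rarely. Here every assignment matters a little, and the relevant gradient is a dense matrix of low rank. We therefore prove an inequality that exploits rank in place of sparsity.

The paper makes three contributions:
\begin{enumerate}
\item \emph{Matrix influence}. We bound the variance of any function of a Gaussian or sign matrix, and the noise stability of its gradient, by a matrix analogue of the sum of squared influences (Theorem \ref{thm:matrix}). No convexity or symmetry is assumed. The classical bounds are the case of diagonal matrices.
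\item \emph{Conditions of collision}. We give a necessary and sufficient condition for the mean partition to be unstable, for all ratios of ensemble size to data size (Theorems \ref{thm:bound} and \ref{thm:equiv}).
\item \emph{Collision threshold}. We locate the transition in the standard noise model up to a constant factor (Theorem \ref{thm:threshold}).
\end{enumerate}

Section \ref{sec:spaces} fixes the setting. Section \ref{sec:stability} presents the results on clustering and Section \ref{sec:influence} the inequality behind them. Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Partition Spaces}\label{sec:spaces}

We use the orbit space of \cite{Jain16}. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product of vectors and matrices.

\subsection{Mean Partitions}

A labeled partition of $m$ data points into $\ell\ge2$ clusters is a matrix $X\in[0,1]^{\ell\times m}$ with unit column sums. It is hard if its entries are binary. A partition is an orbit of such matrices under the group $\Pi$ of $\ell\times\ell$ permutation matrices, and the metric is $\delta(X,X')=\min_{P\in\Pi}\|X-PX'\|$. For a matrix $X$ with $\ell$ rows and unit column sums, $X^\circ$ is obtained by subtracting $1/\ell$ from every entry.

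A mean partition of $X_1,\dots,X_n$ minimizes the Fr\'echet function $M\mapsto\frac1n\sum_i\delta(X_i,M)^2$. The means are exactly the averages
\[
M=\frac1n\sum_{i=1}^nP_iX_i
\]
whose \emph{alignment} $(P_1,\dots,P_n)\in\Pi^n$ maximizes $\|\sum_iP_iX_i^\circ\|$ \cite{DWH,Jain18}. We do not assume uniqueness. We always pick an optimal alignment uniformly at random.

\subsection{Similarity}

The normalized co-association matrix of $M$ is
\[
K_M=\frac{M^{\circ T}M^\circ}{\|M^{\circ T}M^\circ\|}.
\]
It does not depend on the labeling. We compare two means by their similarity $\langle K_M,K_{M'}\rangle\in[0,1]$. To relate it to the metric, write
\[
\delta(M,M')^2=\|M^\circ\|^2+\|M'^\circ\|^2-2\max_{P\in\Pi}\langle M^\circ M'^{\circ T},P\rangle .
\]
Up to factors depending on $\ell$, the maximum equals $\langle K_M,K_{M'}\rangle^{1/2}\|M^\circ\|\|M'^\circ\|$. Thus, similarity zero means that no relabeling brings $M$ and $M'$ closer than a random one.

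\subsection{Ensembles with Independent Errors}

Fix $\kappa>0$. For each data point $j$, let $\mu_j\in\R^\ell$ be an arbitrary probability vector with entries at least $\kappa$. An \emph{ensemble with independent errors} consists of $n\ge2$ hard partitions $X_i$ whose columns $x_{ij}$ are all independent, with $\E x_{ij}=\mu_j$. The mean partition depends only on the orbits of the $X_i$, so it has no access to their common labeling. This model contains the noisy copies of a ground truth studied in \cite{Topchy,Zhou}.

In statements on ensembles, $c$ and $C$ are positive constants that depend only on $\ell$ and $\kappa$.

\section{Stability of the Mean Partition}\label{sec:stability}

This section defines stability, characterizes when it fails, and evaluates the criterion for noisy copies of a ground truth.

\subsection{Stability and Reproducibility}

Perturb the ensemble by redrawing each assignment $x_{ij}$ independently with probability $\eps\in(0,1]$. Let $M^\eps$ be the mean of the perturbed ensemble. The \emph{stability} at level $\eps$ is
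\[
s(\eps)=\E\langle K_M,K_{M^\eps}\rangle .
\]
Two numbers measure what the mean has learned about the distribution. The \emph{reproducibility} $s(1)$ compares the means of two independent ensembles. The \emph{label accuracy} is
\[
r=\frac{\E\|\bar P^\circ\|^2}{\ell-1}\in[0,1],\qquad \bar P=\frac1n\sum_{i=1}^nP_i .
\]
It equals one if the alignment always restores the common labeling, and $1/n$ for a random alignment.

\subsection{Conditions of Collision}

The first result bounds stability under small perturbations by these two numbers.

\begin{theorem}\label{thm:bound}
Every ensemble with independent errors satisfies, for all $\eps\in(0,1]$,
\[
s(1)\;\le\;s(\eps)\;\le\;C\Big(s(1)+r+\frac1n\Big)^{c\eps}.
\]
\end{theorem}

As an example, take $\ell=2$ and uniformly random members. Symmetry gives $s(1)=1/m$ and $r=1/n$. Hence $s(\eps)\to0$ as soon as $\eps\log\min(n,m)\to\infty$. The plain average $\frac1n\sum_iX_i$ of the same noise is stable, so the instability is caused by the alignment.

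The criterion of Theorem \ref{thm:bound} is also necessary.

\begin{theorem}\label{thm:equiv}
Consider a sequence of ensembles with independent errors, with $\ell,\kappa$ fixed and $n\to\infty$. The following are equivalent:
\begin{enumerate}
\item $s(\eps)\to0$ for every $\eps\in(0,1]$.
\item $s(\eps)\to0$ for some $\eps\in(0,1)$.
\item $s(1)\to0$ and $r\to0$.
\end{enumerate}
If $m/n$ is bounded, they are also equivalent to $s(1)\to0$.
\end{theorem}

We say that stability and diversity \emph{collide} if these conditions hold. For $m=O(n)$, a mean that stays correlated with itself after one percent of the assignments are redrawn also stays correlated after all of them are redrawn.

\subsection{Stability vs.\ Diversity}

Let $Z$ be a hard ground truth with $\ell$ clusters of equal size. In the \emph{noisy copy model}, each assignment copies $Z$ with probability $\gamma\le1/2$ and is uniformly random otherwise. We may take $\kappa=1/(2\ell)$.

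\begin{theorem}\label{thm:threshold}
There are $0<\lambda_0<\lambda_1$, depending only on $\ell$, such that the following holds in the noisy copy model with $n\le m$.
\begin{enumerate}
\item If $\gamma^4nm\le\lambda_0$, then $s(\eps)\le C(1/n+n/m)^{c\eps}$.
\item If $\gamma^4nm\ge\lambda_1$, then $r\ge1/2$. Along any such sequence with $n\to\infty$, we have $\liminf s(\eps)>0$ for every $\eps<1$.
\end{enumerate}
\end{theorem}

For $1\ll n\ll m$, the threshold is therefore $\gamma\asymp(nm)^{-1/4}$. Near it, on both sides, two members disagree asymptotically as much as two uniformly random partitions. Diversity, measured by the limiting average of $\delta^2/m$ over pairs, cannot tell the two phases apart. The proof also shows that $s(1)\to0$ when $\gamma^4nm=\lambda_1$ and $m/n\to\infty$. So the label accuracy cannot be dropped from Theorem \ref{thm:equiv}.

\section{Matrix Influence}\label{sec:influence}

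This section states the inequality behind Theorem \ref{thm:bound}. It does not refer to partitions, and its constants are absolute.

\subsection{The Inequality}

Let $\|\cdot\|_p$ be the Schatten norm, so that $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_\infty$ the operator norm. For a random matrix $G$, put $\|G\|_{L_p}=(\E\|G\|_p^p)^{1/p}$. The \emph{matrix influence} of $G$ is
\[
\I(G)=\max\Big\{\sup_{\|B\|\le1}\E\|BG\|_1,\ \sup_{\|B\|\le1}\E\|BG^T\|_1\Big\},
\]
where $B$ ranges over deterministic matrices. We always have $\I(G)\le\|G\|_{L_2}$.

Let $f$ be a real function of a random $n\times m$ matrix $W$. We consider two settings:
\begin{itemize}
\item The entries of $W$ are independent standard Gaussians, and both $f$ and its weak gradient $G=\nabla f$ are square integrable.
\item The entries of $W$ are independent uniform signs, and $G_{ij}=\frac12(f|_{W_{ij}=1}-f|_{W_{ij}=-1})$.
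\end{itemize}
By $G_{[d]}$ we denote the Hermite or Walsh component of degree $d$, and by $W^\eps$ the usual $(1-\eps)$-correlated copy of $W$.

\begin{theorem}\label{thm:matrix}
In both settings, let $f$ be non-constant and $\xi=\I(G)/\|G\|_{L_2}$. Then for all $d\ge0$ and $\eps\in(0,1]$,
\begin{align}
\|G_{[d]}\|_{L_2}^2&\le C^d\,\xi\,\|G\|_{L_2}^2,\label{eq:level}\\
\E\langle G(W),G(W^\eps)\rangle&\le 2\,\xi^{c\eps}\,\|G\|_{L_2}^2,\label{eq:noise}\\
\Var f(W)&\le\frac{C\,\|G\|_{L_2}^2}{1+\log(1/\xi)}.\label{eq:var}
\end{align}
\end{theorem}

If $f$ depends only on the diagonal of $W$, then $\I(G)^2=\sum_i(\E|G_{ii}|)^2$ is the sum of squared influences. In this case we recover the familiar bounds in terms of that sum \cite{Talagrand,BKS,KK}, whose Gaussian versions are in \cite{CL,KMS}. The maximum of the diagonal entries has $\xi=n^{-1/2}$ for $m=n$ and Gaussian variance of order $1/\log n$. Hence the logarithm in \eqref{eq:var} is optimal. Vector-valued versions of Talagrand's inequality \cite{CE,LWZ} generalize the \emph{values} of $f$ and keep the coordinates. Theorem \ref{thm:matrix} concerns the matrix structure of the \emph{argument}.

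\subsection{Gradients of Low Rank}

Put $\eta(G)=\max\{\|\E GG^T\|_\infty,\|\E G^TG\|_\infty\}$. This number is small if the singular vectors of $G$ prefer no fixed direction. If $G$ has rank at most $k$, then $\|BG\|_1\le\sqrt k\|BG\|$ gives
\begin{equation}\label{eq:rank}
\I(G)\le\sqrt{k\,\eta(G)}.
\end{equation}
A bound on the trace norm can replace the bound on the rank.

\begin{corollary}\label{cor:lip}
Let $W$ be Gaussian, let $f$ be $1$-Lipschitz for the operator norm, and let $\eta=\eta(\nabla f(W))$. Then
\[
\Var f(W)\le\frac{C}{1+\log(1/\eta)},\qquad \E\langle\nabla f(W),\nabla f(W^\eps)\rangle\le C\eta^{c\eps}.
\]
\end{corollary}

For example, let $f(W)=\max u^TWv/\sqrt{nm}$ over sign vectors $u,v$. All partial derivatives have constant modulus, so coordinate influences give nothing beyond the Poincar\'e inequality. But $\eta=1/\min(n,m)$. Chatterjee \cite{Chatterjee} noted that hypercontractivity has no obvious use for spin glasses, and obtained a logarithmic gain for the Sherrington--Kirkpatrick model at fixed temperature by interpolation. For later work on that model see \cite{CHL,AL}. Corollary \ref{cor:lip} uses no property of the model other than $\eta$.

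As a second example, apply exact $k$-means with $k\ge2$ to the rows of a Gaussian matrix $W$. Let $G$ be the normalized matrix that replaces each centered row by its centroid. It is the gradient of the square root of the optimal between-cluster sum of squares. Symmetry and $\one^TG=0$ give $\eta(G)\le1/\min(n-1,m)$. By \eqref{eq:noise} and \eqref{eq:rank}, the fitted centroids decorrelate under any fixed amount of noise whenever $k=o(\min(n,m))$.

\section{Conclusion}\label{sec:conclusion}

For ensembles with independent errors, stability and diversity collide exactly when the mean partition is not reproducible and its alignment is no better than chance. Stability of the mean is therefore evidence about the distribution, however diverse the members are. The reason is general: a low-rank gradient can be stable under noise only if its singular vectors favor a fixed direction.

Our results on clustering concern exact means, independent errors, and perturbations of single assignments. Dependent errors and the resampling of whole partitions remain open. So do the sharp constant in Theorem \ref{thm:threshold} and the threshold when $m/n$ stays bounded.

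\appendix

\section{Preliminaries}

This section collects known facts and proves four lemmas that lead to Theorem \ref{thm:matrix}.

\subsection{Notations and Known Facts}\label{app:facts}

On a finite product space, $h_{[d]}$ is the Efron--Stein component of degree $d$. For all our perturbations, the correlation of $h$ with its perturbed copy is $\sum_d(1-\eps)^d\|h_{[d]}\|_{L_2}^2$. We use the following results.

\paragraph{Khintchine inequality.} Let $u_e$ be complex square matrices with $\sum u_eu_e^*\preceq I$ and $\sum u_e^*u_e\preceq I$, and let $\rho_e$ be independent signs. There is a random matrix $O$ with $\|O\|_\infty\le\sqrt3$ and $\E\rho_eO=u_e$ (\cite[Lemma 2.13]{HM}, sharpening \cite{LP}). Comparing signs with standard Gaussians $g_e$ gives, for all matrices $z_e$,
\begin{equation}\label{eq:nck}
\Big|\sum_e\tr(u_e^*z_e)\Big|\le\sqrt{3\pi/2}\;\E\Big\|\sum_eg_ez_e\Big\|_1 .
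\end{equation}

\paragraph{Hypercontractivity \cite[Chapters 10--11]{OD}.} The Gaussian noise operator with correlation $1/\sqrt3$ is a contraction from scalar $L_{4/3}$ to $L_2$. On a product of spaces whose atoms have mass at least $\kappa$, we have $(\E\|h_{[d]}\|^4)^{1/4}\le C_\kappa^d\|h_{[d]}\|_{L_2}$. The vector-valued case follows from the scalar one by Minkowski's inequality.

\paragraph{Summation.} Let $a_d\ge0$, $\sum a_d\le1$ and $a_d\le C^d\xi$ with $C\ge2$. For $t=\eps/\log(2C)$, H\"older's inequality gives, as in \cite{Chatterjee},
\begin{equation}\label{eq:sum}
\sum_d(1-\eps)^da_d\le\sum_d(2C)^{-dt}a_d\le\Big(\sum_d(2C)^{-d}a_d\Big)^t\le(2\xi)^t .
\end{equation}

\paragraph{An auxiliary norm.} Let $\J(G)$ be the supremum of $\|BG\|_{L_{4/3}}$ and $\|BG^T\|_{L_{4/3}}$ over deterministic $B$ with $\|B\|_4\le1$. Then
\begin{equation}\label{eq:IJ}
\I(G)\le\J(G)\le\|G\|_{L_2},\qquad \J(G)^2\le\I(G)\|G\|_{L_2}.
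\end{equation}
Indeed, we may take $B\succeq0$ in both suprema. H\"older's inequality for Schatten norms gives $\|BG\|_1\le\|B^{1/2}\|_4\|B^{1/2}G\|_{4/3}$ and $\|BG\|_{4/3}\le\|B\|_4\|G\|$. It also gives $\|BG\|_{4/3}^2=\|G^TB^2G\|_{2/3}\le\|G\|\|B^2G\|_1$. Now take expectations and use H\"older's inequality again.

\subsection{A Weighted Khintchine Inequality}

Part 1 of the next proof is a weighted form of an estimate of Haagerup and Pisier \cite{HP}. Part 2 adapts a factorization idea of Oikhberg and Pisier \cite{OP}.

\begin{lemma}\label{lem:weighted}
Let $x_e,y_e\in\R^{n\times m}$ be finite families with $\sum x_ex_e^T\preceq R^TR$ and $\sum x_e^Tx_e\preceq S^TS$. Put $y=\sum g_ey_e$ with independent standard Gaussians $g_e$. Then
\[
\sum_e\langle x_e,y_e\rangle\le5\,\big(\E\|Ry\|_1+\E\|Sy^T\|_1\big).
\]
\end{lemma}

\begin{proof}
Padding with zeros, we assume $n=m$. Replacing $R$ by $(R^TR+tI)^{1/2}$ with $t\downarrow0$, and likewise $S$, we assume that both are positive definite.

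Regard the indices $e$ as generators of a free group with left regular representation $\lambda$. Let $\mathcal M$ be the algebra of $n\times n$ matrices over its von Neumann algebra, with finite trace $\tau$ extending $\tr$. Norms on $\mathcal M$ refer to $\tau$. An element $a\in\mathcal M$ has matrix coefficients $a_w$ indexed by reduced words, and $\|a\|_2^2=\sum_w\|a_w\|^2$. Put $X=\sum x_e\otimes\lambda(e)$ and $Y=\sum y_e\otimes\lambda(e)$. We have to bound $\tau(X^*Y)$.

\step{1} For all $a,b\in\mathcal M$, we claim
\begin{equation}\label{eq:free}
|\tau(X^*ab)|\le\|Ra\|_2\|b\|_2+\|a\|_2\|bS\|_2 .
\end{equation}
We have $\tau(X^*ab)=\sum_e\sum_{uv=e}\tr(x_e^Ta_ub_v)$. If the product of two reduced words is a generator $e$, then either $(u,v)=(ew,w^{-1})$ or $(u,v)=(w^{-1},we)$, with all words reduced as written.

For the first kind, write $x_e=q_eS$ with $\sum q_e^Tq_e\preceq I$. These terms contribute at most
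\[
\sum_w\Big\|\sum_eq_e^Ta_{ew}\Big\|\,\|b_{w^{-1}}S\|\le\sum_w\Big(\sum_e\|a_{ew}\|^2\Big)^{1/2}\|b_{w^{-1}}S\|\le\|a\|_2\|bS\|_2 ,
\]
because the reduced words $ew$ are distinct. For the second kind, write $x_e=Rp_e$ with $\sum p_ep_e^T\preceq I$. These terms contribute at most $\sum_w\|Ra_{w^{-1}}\|\,\|\sum_eb_{we}p_e^T\|\le\|Ra\|_2\|b\|_2$.

\step{2} We show $|\tau(X^*Y)|\le\|RY\|_1+2\|YS\|_1$ for every $Y\in\mathcal M$. Invertible elements are norm dense in a finite von Neumann algebra, so let $Y$ be invertible. The polar decompositions of $RY$ and $YS$ give factorizations $Y=ab=a'b'$ into invertible elements with
\[
\|Ra\|_2\|b\|_2=\|RY\|_1,\qquad\|a'\|_2\|b'S\|_2=\|YS\|_1 .
\]
Write $a^{-1}a'=DU$ with $D$ positive invertible and $U$ unitary. Then $aD=a'U^*$ and $D^{-1}b=Ub'$, so $\|aD\|_2\|D^{-1}bS\|_2=\|YS\|_1$.

Let $Q_j$ be the spectral projection of $D$ for $[2^j,2^{j+1})$. Then
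\[
\|aQ_j\|_2\|Q_jbS\|_2\le2\|aDQ_j\|_2\|Q_jD^{-1}bS\|_2 .
\]
Apply \eqref{eq:free} to each term of $Y=\sum_j(aQ_j)(Q_jb)$ and sum over $j$ by the Cauchy--Schwarz inequality. This gives the claim.

\step{3} For any matrices $z_e$, we have $\|\sum z_e\otimes\lambda(e)\|_1=\sum\tr(u_e^*z_e)$, where the $u_e$ are coefficients of a unitary $u\in\mathcal M$. Since $\sum_wu_wu_w^*=\sum_wu_w^*u_w=I$, inequality \eqref{eq:nck} applies. Use it for $z_e=Ry_e$ and $z_e=y_eS$, and note that $2\sqrt{3\pi/2}<5$.
\end{proof}

\subsection{Symmetric Forms}

The next lemma is the core of the argument. It uses the symmetry of higher derivatives to exchange the index of the gradient with the index of a noise variable.

\begin{lemma}\label{lem:tensor}
Let $T$ be a symmetric $(d+1)$-linear form on $\R^{n\times m}$ and let $W_1,\dots,W_d$ be independent standard Gaussian matrices. Define the random matrix $H$ by $\langle H,\cdot\rangle=T(\cdot,W_1,\dots,W_d)$. Then $\|H\|_{L_2}\le12^d\,\I(H)$.
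\end{lemma}

\begin{proof}
For $0\le k\le d$, let $\nu_k$ be the supremum of $\E\|BH\|_1$ and $\E\|BH^T\|_1$ over random matrices $B$, with any number of rows, that are multilinear in $W_1,\dots,W_k$ and satisfy $\|B\|_{L_2}\le1$. Then $\nu_0=\I(H)$. The choice $B=H^T/\|H\|_{L_2}$ gives $\nu_d\ge\|H\|_{L_2}$. It remains to show $\nu_k\le12\nu_{k-1}$. By transposition, it suffices to bound $\E\|BH\|_1$.

We display the dependence on $W=W_k$ as $B[W]=\sum_eW_eB_e$ and $H[W]=\sum_eW_eH_e$, where $e=(i,j)$ runs over the matrix positions. The expectation of $BH$ over $W$ is $\sum_eB_eH_e$.

\step{1} Let $W'$ be an independent copy of $W$ and $W^\pm=(W\pm W')/\sqrt2$. Then
\[
B[W]H[W]-B[W']H[W']=B[W^+]H[W^-]+B[W^-]H[W^+].
\]
Since $W^+$ and $W^-$ are independent standard Gaussian matrices, Jensen's inequality gives
\[
\E\Big\|BH-\sum_eB_eH_e\Big\|_1\le2\,\E\|B[W']H[W]\|_1\le2\nu_{k-1}.
\]
For the last step, condition on $W'$. Then $B[W']$ is multilinear in $W_1,\dots,W_{k-1}$.

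\step{2} Fix all variables except $W_k$. Choose $O$ with $\|O\|_\infty\le1$ and $\|\sum_eB_eH_e\|_1=\sum_e\langle B_e^TO,H_e\rangle$. The symmetry of $T$ gives $(H_e)_{e'}=(H_{e'})_e$. Hence
\[
\Big\|\sum_eB_eH_e\Big\|_1=\sum_{e}\langle x_{e},H_{e}\rangle,\qquad\text{where }(x_e)_{ij}=(B_{ij}^TO)_e .
\]
Define linear maps on $\R^n$ and $\R^m$ by $Ra=(\sum_ia_iB_{ij})_j$ and $Sb=(\sum_jb_jB_{ij})_i$. Then
\[
\sum_e\|x_e^Ta\|^2=\sum_j\Big\|\sum_ia_iB_{ij}^TO\Big\|^2\le\|Ra\|^2,
\]
and likewise $\sum_e\|x_eb\|^2\le\|Sb\|^2$. Lemma \ref{lem:weighted} yields
\[
\Big\|\sum_eB_eH_e\Big\|_1\le5\,\E_{W_k}\big(\|RH\|_1+\|SH^T\|_1\big).
\]
The matrices $R$ and $S$ merely rearrange the entries of $(B_e)_e$. In particular, they do not depend on $O$. They are multilinear in $W_1,\dots,W_{k-1}$ and satisfy $\|R\|_{L_2}=\|S\|_{L_2}=\|B\|_{L_2}$. So the full expectation is at most $10\nu_{k-1}$. Together with Part 1, this completes the proof.
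\end{proof}

\begin{lemma}\label{lem:gauss}
In the Gaussian setting of Theorem \ref{thm:matrix}, we have $\|G_{[d]}\|_{L_2}\le27^d\,\J(G)$.
\end{lemma}

\begin{proof}
For $d=0$, take $B=(\E G)^T/\|\E G\|$ in the definition of $\I$. Now let $d\ge1$.

\step{1} The projection $h\mapsto\sum_eg_eh_e$, $h_e=\E[g_eh]$, onto linear functions of a Gaussian vector has norm at most $3^{1/4}$ on matrix-valued $L_4$. Indeed, Wick's formula gives
\[
\E\Big\|\sum g_eh_e\Big\|_4^4=\Big\|\sum h_eh_e^T\Big\|^2+\Big\|\sum h_e^Th_e\Big\|^2+\sum_{e,e'}\tr\big((h_eh_{e'}^T)^2\big).
\]
The third term is at most the second. Bessel's inequality gives $\sum h_eh_e^T\preceq\E hh^T$ and $\sum h_e^Th_e\preceq\E h^Th$. So each term is at most $\E\|h\|_4^4$. By duality, the same bound holds on $L_{4/3}$.

\step{2} Let $T=\nabla^{d+1}f_{[d+1]}$, which is a constant symmetric form, and define $H$ as in Lemma \ref{lem:tensor}. Then $\|G_{[d]}\|_{L_2}=\|H\|_{L_2}/\sqrt{d!}$. Write $W=(W_1+\dots+W_d)/\sqrt d$ and project $G(W)$ onto linear functions of each $W_k$ in turn. By Gaussian integration by parts, the result is $d^{-d/2}H$. Part 1 and Fubini's theorem give $\J(H)\le(3^{1/4}\sqrt d)^d\J(G)$. The assertion follows from Lemma \ref{lem:tensor}, \eqref{eq:IJ}, $d^d\le\mathrm e^dd!$ and $12\cdot3^{1/4}\sqrt{\mathrm e}<27$.
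\end{proof}

\subsection{Discrete Variables}

Let $\mathcal H=\one^\perp\subset\R^\ell$ and let $f$ be a function of the assignments $x_e$, $e=(i,j)$, of an ensemble with independent errors. Define $D_ef\in\mathcal H$ by $f|_{x_e=x}-f|_{x_e=x'}=\langle D_ef,x-x'\rangle$. These vectors are the blocks of an $n\ell\times m$ matrix $Df$.

\begin{lemma}\label{lem:discrete}
Let $G$ be any function of the ensemble whose values are $n\ell\times m$ matrices with blocks in $\mathcal H$. Put $\beta^2=\sum_{a,b}\|(Df-G)_{ab}\|_{L_{4/3}}^2$, summed over all scalar entries. Then
\[
\|G_{[d]}\|_{L_2}\le C^d\big(\J(G)+2\beta\big).
\]
\end{lemma}

\begin{proof}
Every function $h$ of the ensemble is a unique multi-affine function of the vectors $w_e=x_e-\E x_e\in\mathcal H$. Let $\tilde h$ be obtained by substituting $\theta g_e$ for $w_e$, where the $g_e$ are independent standard Gaussian vectors in $\mathcal H$. Note that $\kappa I\preceq\Cov(w_e)\preceq I$ on $\mathcal H$.

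\step{1} We show $\|\tilde h\|_{L_{4/3}}\le\|h\|_{L_{4/3}}$ for matrix-valued $h$ and $\theta\le\kappa/(5\sqrt\ell)$. By Fubini's theorem, it suffices to treat one variable $w$. Use orthonormal coordinates on $\mathcal H$ and put $z=\Cov(w)^{-1}w$. Then $(\theta\sum_a|z_a|)^2\le1/12$. The adjoint of $h\mapsto\tilde h$ sends $\phi(g)$ to $\phi_0+\theta\sum_az_a\phi_a$, where $\phi_0=\E\phi$ and $\phi_a=\E[g_a\phi]$. We show that it contracts $L_4$.

Let $\psi=q_2+q_3+q_4$ be the sum of the homogeneous terms of degree $2,3,4$ of the convex polynomial $U\mapsto\|\phi_0+U\|_4^4$. Convexity along lines gives $q_2\ge0$ and $q_3^2\le\frac83q_2q_4$. Hence $q/6\le\psi\le2q$, where $q=q_2+q_4$ is convex and even. The Cauchy--Schwarz inequality gives $q(\phi_a)\le\E q(\phi-\phi_0)$. Therefore
\[
\E\psi\Big(\theta\sum_az_a\phi_a\Big)\le\tfrac2{12}\max_aq(\phi_a)\le\E\psi(\phi-\phi_0).
\]
The linear terms have mean zero on both sides, so this is the required contraction.

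\step{2} Take $\theta=\kappa/(9\sqrt\ell)$. Part 1 gives $\J(\tilde G)\le\J(G)$. Part 1 with $\sqrt3\theta$, followed by Gaussian hypercontractivity in each entry, gives $\|\widetilde{Df}-\tilde G\|_{L_2}\le\beta$. The $g_e$ form a standard Gaussian $n(\ell-1)\times m$ matrix, and $\widetilde{Df}$ is the gradient of $\tilde f/\theta$. By Lemma \ref{lem:gauss} and \eqref{eq:IJ},
\[
\theta^d\|G_{[d]}\|_{L_2}\le\|\tilde G_{[d]}\|_{L_2}\le27^d\big(\J(G)+\beta\big)+\beta .\qedhere
\]
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:matrix} and Corollary \ref{cor:lip}}

\step{1} We have $\|G_{[d]}\|_{L_2}\le C^d\J(G)$. For Gaussians this is Lemma \ref{lem:gauss}. For signs it is Lemma \ref{lem:discrete} with $\ell=2$, $\kappa=1/2$ and $\beta=0$. Then \eqref{eq:IJ} gives \eqref{eq:level}, and \eqref{eq:sum} gives \eqref{eq:noise}. Integrating \eqref{eq:noise} proves \eqref{eq:var}, because
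\[
\Var f=\sum_d\frac{\|G_{[d]}\|_{L_2}^2}{d+1}=\int_0^1\E\langle G(W),G(W^\eps)\rangle\,d\eps .
\]

\step{2} In the corollary, $\|G\|_1\le1$. Splitting $G$ after its $k$ largest singular values gives $\|BG\|_1\le\sqrt k\|BG\|+k^{-1/2}$ for $\|B\|\le1$. With $k=\lceil\eta^{-1/2}\rceil$ we obtain $\I(G)\le3\eta^{1/4}$. So $\|G_{[d]}\|_{L_2}^2\le3C^d\eta^{1/4}$, and we conclude as in Part 1. \qed

\subsection{Proof of Theorem \ref{thm:bound}}\label{app:bound}

Write $K=K_M$, and let $\widehat K$ be its average over all optimal alignments. Then $s(\eps)=\sum_d(1-\eps)^d\|\widehat K_{[d]}\|_{L_2}^2\ge\|\E K\|^2=s(1)$. This is the lower bound.

For the upper bound, Parts 1--3 study a subgradient $G$ of the alignment objective. Part 4 shows that it has little weight on low degrees, and Part 5 passes from $G$ to $K$.

\step{1} Stack the $X_i^\circ$ into $\bY\in\R^{n\ell\times m}$. Put $A=\E X_1^\circ$, $\bN=\bY-\E\bY$ and $\sigma=\sqrt n+\sqrt m$. The columns of $\bN$ are independent and uniformly subgaussian. Bernstein's inequality and a net of the sphere in $\R^{n\ell}$ give the standard bounds \cite[Section 4.6]{Vershynin}
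\begin{equation}\label{eq:rmt}
\begin{aligned}
\big(\E\|\bN\diag(t)\|_\infty^4\big)^{1/4}&\le C\big(\sqrt n\max_j|t_j|+\|t\|\big)\qquad(t\in\R^m),\\
\E\|\bN\bN^T-\E\bN\bN^T\|_\infty&\le C(n+\sqrt{nm}).
\end{aligned}
\end{equation}
Write an alignment as $\bP=(P_1,\dots,P_n)\in\R^{\ell\times n\ell}$. For the chosen optimal alignment, define
\[
f(\bY)=\max_{\bP'}\frac{\|\bP'\bY\|}{\sqrt n}=\sqrt n\|M^\circ\|,\qquad V=\frac{M^\circ}{\|M^\circ\|},\qquad G=\frac{\bP^TV}{\sqrt n}.
\]
Giving the first data point the same label in all members shows $f^2\ge n/2$. Averaging over all alignments shows $f^2\ge m/2$. Hence $f\ge\sigma/3$, and in particular $M^\circ\ne0$.

The function $f$ is convex. The matrix $G$ is a subgradient, and so is its average $\widehat G$ over all optimal alignments. Moreover, $G$ has rank at most $\ell$, and
\begin{equation}\label{eq:G}
\|G\|=1,\qquad G^TG=V^TV\preceq K\preceq\sqrt\ell\,V^TV,\qquad\bY^TG=f\,V^TV .
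\end{equation}

\step{2} We show $\eta(G)\le\eta:=\sqrt{s(1)}+\ell r+2/n$. From \eqref{eq:G} we get $\|\E G^TG\|_\infty\le\sqrt{s(1)}$. The matrix $\E GG^T$ has trace one and commutes with permutations of the members. So its eigenvalues on $\one^\perp\otimes\R^\ell$ have multiplicity at least $n-1$ and are at most $2/n$. For a unit vector $a=\one\otimes a_0/\sqrt n$, we have $G^Ta=V^T\bar P^\circ a_0$, and hence $\E\|G^Ta\|^2\le\ell r$.

\step{3} We may assume $\eta\le1$ and $s(1)\le1/(16\ell^2)$, since otherwise the theorem is trivial. Jensen's inequality and \eqref{eq:rmt} give
\[
\sqrt n\|A\|\le\E f=\E\langle G,\bN\rangle+\sqrt n\,\E\langle VA^T,\bar P\rangle\le C\sigma+\sqrt{n\ell}\,s(1)^{1/4}\|A\| .
\]
So the assumption on $s(1)$ alone implies
\begin{equation}\label{eq:size}
\sqrt n\|A\|\le C\sigma,\qquad\E\|\bY\|_\infty^4\le C\sigma^4,\qquad\E f^4\le C\sigma^4 .
\end{equation}

\step{4} We apply Lemma \ref{lem:discrete} to $f$ and $\widehat G$. Let $\mathcal E=Df-\widehat G$. Fix all assignments except $x_e$. For two values $x,x'$ of $x_e$, convexity gives
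\[
\langle\widehat G_e(x),x'-x\rangle\le\langle D_ef,x'-x\rangle\le\langle\widehat G_e(x'),x'-x\rangle .
\]
Each value has probability at least $\kappa$, and $\|v\|\le\sum_{x'}|\langle v,x'-x\rangle|$ for $v\in\mathcal H$. This has two consequences. First, $\sum_e\E\|\mathcal E_e\|^2\le C\,\E\|\widehat G\|^2\le C$. Second, subtracting the left term and averaging over independent $x,x'$ gives
\[
\E\|\mathcal E_e\|\le\frac2\kappa\,\E\langle G_e,w_e\rangle .
\]
By exchangeability of the members, $t_j=n\,\E\langle G_{ij},w_{ij}\rangle\ge0$ does not depend on $i$. Summing over $i$ and using Part 2 gives $t_j\le\sqrt{2n\eta}$. By \eqref{eq:rmt},
\[
\|t\|^2=\E\langle G,\bN\diag(t)\rangle\le C\big(n\sqrt\eta+\|t\|\big).
\]
Since $\eta\ge2/n$, this implies $\|t\|^2\le Cn\sqrt\eta$. Hence $\sum_e(\E\|\mathcal E_e\|)^2\le C\|t\|^2/n\le C\sqrt\eta$.

Scalar variables satisfy $\|h\|_{L_{4/3}}^2\le\|h\|_{L_1}\|h\|_{L_2}$. So the Cauchy--Schwarz inequality gives $\beta^2\le C\eta^{1/4}$. By Jensen's inequality, \eqref{eq:IJ} and \eqref{eq:rank}, we also have $\J(\widehat G)^2\le\J(G)^2\le\sqrt{\ell\eta}$. Lemma \ref{lem:discrete} now yields
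\begin{equation}\label{eq:lowG}
\|\widehat G_{[d]}\|_{L_2}^2\le C^{d+1}\eta^{1/4}.
\end{equation}

\step{5} Put $L=\bY^T\widehat G/\sigma$. By Part 1 and \eqref{eq:size}, we have $\widehat K\preceq3\sqrt\ell\,L$ and $\|L\|_{L_2}\le C$. The inner product is monotone on positive semidefinite matrices, so
\[
s(\eps)\le9\ell\sum_d(1-\eps)^d\|L_{[d]}\|_{L_2}^2 .
\]
The function $\bY L_{[d]}/\sigma$ has degree at most $d+1$. By \eqref{eq:size} and hypercontractivity, its $L_2$ norm is at most $C^{d+1}\|L_{[d]}\|_{L_2}$. Since $\|L_{[d]}\|_{L_2}^2=\E\langle\widehat G,\bY L_{[d]}/\sigma\rangle$, inequality \eqref{eq:lowG} gives $\|L_{[d]}\|_{L_2}^2\le C^{d+1}\eta^{1/4}$. After rescaling by a constant, \eqref{eq:sum} gives $s(\eps)\le C\eta^{c\eps}$. \qed

\subsection{Proof of Theorem \ref{thm:equiv}}

Theorem \ref{thm:bound} shows that (3) implies (1), and (1) trivially implies (2). Also, (2) implies $s(1)\to0$. Passing to subsequences, it remains to prove $r\to0$ in two cases. Parts 1--2 assume that $s(1)\to0$ and $m/n$ is bounded. Part 3 assumes (2) and $m/n\to\infty$. In both cases \eqref{eq:size} holds eventually.

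\step{1} We have $r\le1/n+|\E\langle P_1^\circ,P_2^\circ\rangle|$. If $X_1$ is replaced by a uniformly random hard labeled partition, this expectation vanishes by relabeling $X_1$. The relative entropy of $X_1$ with respect to the uniform law is at most $\ell\|A\|^2$. Pinsker's inequality gives $r\le1/n+C\|A\|$.

\step{2} Let $P\in\Pi$ be uniform and independent of everything else. Put
\[
\vartheta_j=1-\frac{\min_k\mu_{jk}}{\max_k\mu_{jk}},\qquad\Theta=\diag(1-\vartheta_j).
\]
Then $\|\vartheta\|\le C\|A\|$, and $P\mu_j\ge(1-\vartheta_j)\mu_j$ entrywise. So we can keep each $x_{ij}$ with probability $1-\vartheta_j$ and otherwise redraw it in such a way that its new mean is $P\mu_j$. Given $P$, the new ensemble is distributed as $(PX_i)_i$, and hence $\E f^2$ is unchanged.

Given $P$ and the old ensemble, the new $X_i^\circ$ has mean $(X_i^\circ-A)\Theta+PA$. We use the old alignment for the new ensemble and apply Jensen's inequality:
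\[
\E\|M^\circ\|^2\ge\E\|(M^\circ-\bar PA)\Theta+\bar PPA\|^2=\E\|(M^\circ-\bar PA)\Theta\|^2+r\|A\|^2 .
\]
Here we used $\E PA=0$ and $\E PAA^TP^T=\|A\|^2I^\circ/(\ell-1)$. Put $\omega=\|\E M^{\circ T}M^\circ\|$. Expanding the square gives
\[
r\|A\|^2\le2\,\E\langle M^{\circ T}M^\circ,\diag(\vartheta)\rangle+2\sqrt\ell\,\E\|M^\circ\Theta^2A^T\|\le C\|A\|(\omega+\sqrt\omega).
\]
Writing $\omega^2$ with two independent copies of $M$ shows $\omega^2\le\sqrt{s(1)}\,\E\|M^\circ\|^4$. This tends to zero by \eqref{eq:size}. So $r\|A\|\to0$, and Part 1 gives $r^2\le r/n+Cr\|A\|\to0$.

\step{3} Put $\Sigma=\sum_j\Cov(x_{1j})\succeq\kappa mI^\circ$. For $n\le m$, \eqref{eq:rmt} and $\E\|\bN A^T\|^2\le n\|A\|^2$ give
\begin{equation}\label{eq:gram}
\bY\bY^T=I_n\otimes\Sigma+\one\one^T\otimes AA^T+\Delta,\qquad\E\|\Delta\|_\infty\le C\big(\sqrt{nm}+n\|A\|\big).
\end{equation}
If $m/n\to\infty$, the last bound is $o(m)$ by \eqref{eq:size}. Let $\bar Y=\frac1n\sum_iX_i^\circ$. Then $M^\circ\bar Y^T$ differs from $\bar P^\circ(\Sigma/n+AA^T)$ by at most $C\|\Delta\|_\infty/n$. Therefore
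\[
\kappa\,\E\|\bar P^\circ\|\le\frac nm\,\E\|M^\circ\bar Y^T\|+o(1)\le C\Big(\frac nm\,\E\langle\widehat K,\bar Y^T\bar Y\rangle\Big)^{1/2}+o(1).
\]
The function $\bar Y^T\bar Y$ has degree at most two and $L_2$ norm at most $Cm/n$. The part of $\widehat K$ of degree at most two has squared norm at most $s(\eps)/(1-\eps)^2\to0$. Hence $\E\|\bar P^\circ\|\to0$ and $r\to0$. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}

Here $A=\gamma Z^\circ$ and $AA^T=\gamma^2(m/\ell)I^\circ$. Put $\lambda=\gamma^4nm$. Parts 1--2 and Theorem \ref{thm:bound} prove the first assertion, and Part 3 proves the second.

\step{1} For a unit vector $b$, we have $\|Vb\|\le3\|\bY b\|/\sigma$ and $\E\|\bY b\|^2\le n+n\|A\|^2$. Since $\E V^TV$ has trace one,
\[
s(1)\le\ell\,\|\E V^TV\|_\infty\le C\big(n/m+\sqrt{\lambda n/m}\big).
\]

\step{2} We bound $r$ by the second moment method, in the manner of \cite{Banks}. Shuffling the columns of $Z$ uniformly does not change $r$. Replace each $X_i$ by $U_iX_i$ with independent uniform $U_i\in\Pi$. Let $\bP$ now be the alignment of the relabeled ensemble, and stack the $U_i^\circ$ into $\bU\in\R^{n\ell\times\ell}$. Then
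\[
(\ell-1)r=n^{-2}\,\E\langle\bP^T\bP,\bU\bU^T\rangle .
\]
Let $\E_0$ refer to uniformly random assignments, and let $\mathcal L$ be the likelihood ratio given $(\bU,Z)$. Primes denote an independent copy of $(\bU,Z)$. Put $S=\bU^T\bU'$ and $T=Z^\circ Z'^{\circ T}$. The law of $\bP$ given the observed ensemble does not depend on $(\bU,Z)$, and $\|\bP^T\bP\|=n\sqrt\ell$. So the Cauchy--Schwarz inequality under $\E_0$ gives
\[
r^2\le\frac{C}{n^2}\,\E\big[\|S\|^2\,\E_0\mathcal L\mathcal L'\big].
\]
With $Z_j^\circ$ denoting the $j$-th column of $Z^\circ$,
\[
\E_0\mathcal L\mathcal L'=\prod_{i,j}\big(1+\ell\gamma^2\langle U_iZ_j^\circ,U_i'Z_j'^\circ\rangle\big)\le\mathrm e^{\ell\gamma^2\langle S,T\rangle}\le\exp\Big(\ell\sqrt\lambda\Big(\frac{\|S\|^2}n+\frac{\|T\|^2}m\Big)\Big).
\]
The entries of $S$ are sums of $n$ independent bounded centered variables. The entries of $T$ are centered hypergeometric variables. By Hoeffding's inequalities, the entries of $S/\sqrt n$ and $T/\sqrt m$ are uniformly subgaussian. For $\lambda\le\lambda_0$ with $\lambda_0$ small, we obtain $r^2\le C/n$.

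\step{3} The decomposition \eqref{eq:gram} holds for every $A$. It shows that any alignment of the original ensemble satisfies
\[
\|\bP\bY\|^2=n\tr\Sigma+n^2\gamma^2\frac m\ell\|\bar P^\circ\|^2+\langle\bP^T\bP,\Delta\rangle .
\]
The last term has modulus at most $n\ell\|\Delta\|_\infty$. Comparing the optimal alignment with $(I,\dots,I)$ and using $\gamma^2m\ge\sqrt\lambda$ gives
\[
1-r\le\frac{C(\sqrt{nm}+n\gamma\sqrt m)}{\gamma^2nm}\le C\big(\lambda^{-1/2}+\lambda^{-1/4}\big).
\]
So $r\ge1/2$ for $\lambda\ge\lambda_1$ with $\lambda_1$ large. By Theorem \ref{thm:equiv}, no subsequence can then have $s(\eps)\to0$ with $\eps<1$. \qed

\end{document}
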